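# A Short Regret Analysis for Metadata-based Multi-Task Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wan, Ge and Song bound the multi-task regret of their modified multi-task Thompson sampling algorithm by $\tilde O(\sqrt{dNKT}+NK)$, for $N$ tasks with $K$ arms, $T$ rounds and $d$ features. We give a short, self-contained analysis from second moments and Cauchy–Schwarz. The bound turns out to be false for long horizons, so we prove it with an additive term $\tilde O(dT)$ and show that this power of $T$ is necessary. The original rate follows when $dT\le NK$, and for every horizon when the noise is small.

## 1 Introduction

An agent facing many related bandit tasks can use their features to learn a prior for Thompson sampling (TS). The multi-task regret $MTR$ is what it loses against TS with the true prior. Theorem 1 of Wan, Ge and Song [15], in the form derived in their Appendix G, states that their modified multi-task TS (MTTS) satisfies

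$$MTR=O\Big(\sqrt{\log NT}\,\big(\sqrt d+\sqrt{\log NT}\big)\sqrt{NKT\log T}+\log^2(NT)\sqrt{KT\log T}+NK\Big),\tag{1}$$

and hence

$$MTR=\tilde O\big(\sqrt{dNKT}+NK\big).\tag{2}$$

Their proof combines a matrix Chernoff inequality, tail bounds for the posterior mean and the posterior sample, a truncated change of measure, and two regret bounds from the literature. *How much of this is needed?*

**Contribution.** First, we replace that argument by three second-moment computations. The error of the learned prior comes from a symmetry between tasks, with no concentration inequality or eigenvalue condition on the features. The change of measure is one application of Cauchy–Schwarz. The oracle's regret comes from exchanging the true and sampled rewards. No bandit theorem is cited, and our leading term $\sqrt{dNKT}\log T$ is at most that of (1).

Second, we show that the statement needs two corrections.

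- Bound (2) can fail when $N\le T^{1-\varepsilon}$, because the first task alone can have nearly linear regret. We add a term $\tilde O(dT)$.
- The term $NK$ in (1) must be at least $NK\sqrt{\log K}$.

In one respect we fall short of (1) without refuting it. Our last term is $NK\sqrt{\log K}\log^2T$. This suffices for (2), but we do not know whether the factor $\log^2T$ can be removed (Remark 1).

## 2 Related Work

The closest proofs use the prior alignment idea of Bastani, Simchi-Levi and Zhu [3]: after forced exploration, an error in the prior mean acts as a shift of the noise. It is used in [15] and by Peleg, Pearl and Meir [11], and we keep it. Those proofs bound the resulting likelihood ratio on a high-probability event, whereas we compute its variance. Without alignment, [8, 14] obtain comparisons that grow quadratically in $T$. The analyses in [4, 7] average over the shared parameter, which is fixed here.

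Logarithmic Bayes regret goes back to Lai [9]. Atsidakou et al. [2] prove finite-time versions for upper confidence bound algorithms and leave TS untreated. We borrow their idea of integrating over the random gap. The symmetry between true and sampled rewards underlies Russo and Van Roy [12], and Sellke and Valiant [13] also use it to split an event into two halves. Our gap estimate is related to the Gaussian smoothing bounds in [1].

Finally, exchangeability of leverage scores is a standard device in regression (see [10]). The mechanism of our first counterexample, a rare event that locks out the best arm, appears in Honda and Takemura [6].

## 3 Model and Algorithm

In this section, we recall the setting of [15]. Task $i\in[N]$ has a feature matrix $\Phi_i\in\mathbb R^{K\times d}$ determined by its metadata, and these matrices are i.i.d. Its mean rewards are

$$r_i=\Phi_i\theta+\delta_i,\qquad \delta_i\sim\mathcal N(0,\Sigma),$$

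where $\theta$ is fixed and unknown. A pull of arm $a$ returns $r_{i,a}$ plus $\mathcal N(0,\sigma^2)$ noise. Features, random effects and noises are independent.

Each task lasts $T$ rounds. Tasks may be interleaved in any order independent of these variables. We condition on the order and number the tasks as they complete their $K$th round.

The **modified MTTS** starts task $i$ with an *alignment period*, in which it pulls each arm once and observes $Y_i=r_i+\epsilon_i$. It then draws $\tilde\theta_i$ from the posterior of $\theta$ given the alignment data of tasks $1,\dots,i$, under the working prior $\mathcal N(\mu_\theta,\Sigma_\theta)$. For the remaining rounds it runs TS with prior $\mathcal N(\Phi_i\tilde\theta_i,\Sigma)$, updated by all observations of task $i$.

**Oracle-TS** runs TS with prior $\mathcal N(\Phi_i\theta,\Sigma)$. The **modified oracle-TS** does so after an alignment period. Let $BR$, $BR^{\mathcal O}$ and $BR'$ be the values of

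$$\mathbb E\sum_{i,t}\big(\max_a r_{i,a}-r_{i,A_{i,t}}\big)$$

for these three algorithms, in that order. Then $MTR=BR-BR^{\mathcal O}$.

## 4 Regret Analysis

In this section, we state the assumptions of [15], the main theorem and the two counterexamples.

**Assumption 1.** $\sigma_{\min}(\mathbb E\,\Phi_i^\top\Phi_i)\ge Kc_1$ and $\|\Phi_i^\top\Phi_i\|\le KC_1$.

**Assumption 2.** The rows of $\Phi_i$ have norm at most $C_2$, and $\|\theta\|\le C_3$.

**Assumption 3.** $\|\mu_\theta\|$, $\|\Sigma_\theta^{\pm1}\|$ and $\|\Sigma^{\pm1}\|$ are bounded.

The bounds on the inverses are implicit in [15], whose proof sets both matrices to $I$. Some such condition is needed: as both tend to zero, the algorithm keeps playing the arm favoured by $\mu_\theta$.

Below, $C$ denotes constants depending only on $\sigma$ and the bounds in Assumptions 2 and 3.

**Theorem 1.** *Let $2\le K<\min(N,T)$. Under Assumptions 2 and 3,*

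$$BR-BR'\le C\sqrt{dNKT}\,\log T+C\,dT\sqrt{\log K}\,\log N,\tag{3}$$

$$MTR\le C\sqrt{dNKT}\,\log T+C\,dT\sqrt{\log K}\,\log N+C\,NK\sqrt{\log K}\,\log^2T.\tag{4}$$

*In particular, (2) holds whenever $dT\le NK$. If also Assumption 1 holds and $\sigma^2\|\Sigma^{-1}\|\le1/60$, the $dT$ terms can be deleted, with $C$ now depending on $c_1$ too. In that case (2) holds for all $N$ and $T$.*

The following instances satisfy Assumptions 1–3 with $\Sigma=I$, $\Sigma_\theta=I$ and $\theta=\mu_\theta=0$.

**Proposition 1.** *For each $\varepsilon\in(0,1)$ there is an instance with $K=d=2$ such that $MTR\ge T^{1-\varepsilon/4}$ for all large $T$ and all $N\le T^{1-\varepsilon}$.*

Here (2) would give $\tilde O(T^{1-\varepsilon/2})$. So, for fixed $K$ and $d$, the range $T=O(N)$ in Theorem 1 cannot be extended by any power of $N$. The step that fails in [15] is their inequality (8). It applies a bound for TS with the true prior [5] to TS with a wrong one.

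**Proposition 2.** *There is $c>0$ such that, for all large $K$, an instance with $d=1$, $T=K+1$ and constants independent of $K$ has $MTR\ge cNK\sqrt{\log K}$ for every $N$.*

Letting $N\to\infty$ and then $K\to\infty$ shows that the last term of (1) needs a logarithm.

**Remark 1.** Inequality (3) is the comparison to which the lemmas of [15] are devoted. To pass from $BR'$ to $BR^{\mathcal O}$, that paper asserts that $K$ extra observations cannot increase the Bayes regret of TS. Granting this would remove $\log^2T$ from (4). We know no proof of the assertion and do not use it.

## 5 Main Proof

Write $\mathbb E_x$ and $\mathrm{cov}_x$ for expectation and covariance given all the features. Put $V=\Sigma+\sigma^2I$ and $\Delta_i=\Phi_i(\tilde\theta_i-\theta)$. The usual bound on a Gaussian maximum gives

$$\mathbb E_x\big[\max_a r_{i,a}-\min_a r_{i,a}\big]\le2C_2C_3+2\sqrt{2\|\Sigma\|\log K}\le C\sqrt{\log K}.\tag{5}$$

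We need three lemmas, which are proved in Section 6. The first measures the error of the learned prior.

**Lemma 1 (Prior error).** *Given the features, $(\delta_i,\epsilon_i,\Delta_i)$ is jointly Gaussian, $\mathrm{cov}_x(\Delta_i)\preceq2V$ and $\mathbb E_x\|\Delta_i\|^2\le Cd$. Moreover, $\mathbb E\|\Delta_i\|^2\le Cd/i$.*

The second bounds the effect of a random shift. The shift may depend on the vector being shifted, which matters because $\tilde\theta_i$ depends on $Y_i$.

**Lemma 2 (Gaussian shift).** *Let $(G,h)$ be jointly Gaussian, with $G\sim\mathcal N(0,I)$, $\|\mathrm{cov}(h)\|\le1/25$ and $\eta^2=\mathbb E\|h\|^2$. If $\mathbb E g(G)^2<\infty$, then*

$$\mathbb E g(G+h)-\mathbb E g(G)\le\sqrt{e^{4\eta^2}-1}\,\sqrt{\mathbb E g(G)^2}.$$

The third concerns a single task with the correct prior.

**Lemma 3 (Oracle regret).** *Let $r\sim\mathcal N(\mu,\Sigma)$. Run TS with this prior up to round $T>K$, with or without an alignment period. Let $\mathcal R=\sum_t(\max_ar_a-r_{A_t})$, summed over the rounds outside that period. Then, uniformly in $\mu$,*

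$$\mathbb E\mathcal R^2\le CKT\log^2T,\qquad \mathbb E\mathcal R\le CK\sqrt{\log K}\,\log^2T.$$

*Proof of Theorem 1.* Fix a task $i$ and condition on the features. The two modified algorithms have equal regret during alignment. After it, a prior mean $m$ has become the posterior

$$\mathcal N\Big(S\big[\Sigma^{-1}m+\sigma^{-2}(r_i+\epsilon_i)\big],\,S\Big),\qquad S=(\Sigma^{-1}+\sigma^{-2}I)^{-1}.$$

Adding $\Delta_i$ to $m$ therefore has the same effect as adding $\sigma^2\Sigma^{-1}\Delta_i$ to $\epsilon_i$. Set

$$G=(\Sigma^{-1/2}\delta_i,\ \epsilon_i/\sigma)\sim\mathcal N(0,I_{2K}),\qquad h=(0,\ \sigma\Sigma^{-1}\Delta_i),\qquad \eta_i^2=\mathbb E_x\|h\|^2.$$

Let $g(u)\ge0$ be the expected regret of the modified oracle-TS in the last $T-K$ rounds when $G=u$. The later noises and sampling randomness of task $i$ are independent of $(G,h)$. Hence the modified MTTS has expected regret $\mathbb E_xg(G+h)$ in those rounds. By Jensen's inequality and Lemma 3, $\mathbb E_xg(G)^2\le CKT\log^2T$.

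If $\eta_i\le1/5$, apply Lemma 2 and $e^{4\eta_i^2}-1\le9\eta_i^2$. Otherwise, bound every round by (5) and use $1<25\eta_i^2$. In both cases,

$$\mathbb E_xg(G+h)-\mathbb E_xg(G)\le C\eta_i\sqrt{KT}\,\log T+C\eta_i^2\,T\sqrt{\log K}.\tag{6}$$

Lemma 1 gives $\mathbb E\eta_i^2\le Cd/i$, and so $\mathbb E\eta_i\le C\sqrt{d/i}$. Taking expectations in (6) and summing over $i$ proves (3).

Next, $BR^{\mathcal O}\ge0$, while (5) and Lemma 3 give $BR'\le CNK\sqrt{\log K}\log^2T$. This proves (4). If $dT\le NK$, the middle term of (4) is $\tilde O(NK)$, and (2) follows.

For the last claim, let $\rho=\sigma^2\|\Sigma^{-1}\|\le1/60$. Lemma 1 gives $\|\mathrm{cov}_x(h)\|\le2\rho(1+\rho)<1/25$, so Lemma 2 applies to every task. Taking traces in Assumption 1 and using Assumption 2 gives $d\le C_2^2/c_1$. Thus $\eta_i^2\le Cd$ is bounded and $e^{4\eta_i^2}-1\le C\eta_i^2$. So (6) holds without its last term. □

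## 6 Proof of Lemmas and Propositions

### 6.1 Proof of Lemma 1

Let $\Lambda=\Sigma_\theta^{-1}+\sum_{j\le i}\Phi_j^\top V^{-1}\Phi_j$ be the posterior precision, and let $u=\mu_\theta-\theta$. For an independent $Z\sim\mathcal N(0,I_d)$,

$$\tilde\theta_i-\theta=\Lambda^{-1}\Sigma_\theta^{-1}u+\Lambda^{-1}\sum_{j\le i}\Phi_j^\top V^{-1}(\delta_j+\epsilon_j)+\Lambda^{-1/2}Z.\tag{7}$$

This shows joint Gaussianity given the features. Given the features, the last two terms are independent and centred, each with covariance at most $\Lambda^{-1}$. By Cauchy–Schwarz, the outer square of the first is at most $(u^\top\Sigma_\theta^{-1}u)\Lambda^{-1}\preceq C\Lambda^{-1}$.

Since $\Phi_i^\top V^{-1}\Phi_i\preceq\Lambda$, we get $\mathrm{cov}_x(\Delta_i)\preceq2\Phi_i\Lambda^{-1}\Phi_i^\top\preceq2V$. Also,

$$\mathbb E_x\|\Delta_i\|^2\le C\,\mathrm{tr}(\Phi_i\Lambda^{-1}\Phi_i^\top)\le C\|V\|\,\ell_i,\qquad\text{where }\ell_j=\mathrm{tr}(\Lambda^{-1}\Phi_j^\top V^{-1}\Phi_j).$$

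The variables $\ell_1,\dots,\ell_i$ are nonnegative and exchangeable, and their sum is at most $d$. Therefore $\ell_i\le d$ and $\mathbb E\ell_i\le d/i$. □

### 6.2 Proof of Lemma 2

Put $m=\mathbb Eh$, $B=\mathrm{cov}(h,G)$ and $\tau^2=\mathrm{tr}\,\mathrm{cov}(h)$, so that $\eta^2=\tau^2+\|m\|^2$. Then $G+h\sim\mathcal N(m,I+Q)$ with $Q=B+B^\top+\mathrm{cov}(h)$. Since $\mathrm{cov}(h)-BB^\top=\mathrm{cov}(h-BG)\succeq0$,

$$\|Q\|\le\tfrac25+\tfrac1{25}<\tfrac12,\qquad\|Q\|_F\le2\tau+\tfrac15\tau.$$

Let $L$ be the density of $\mathcal N(m,I+Q)$ relative to $\mathcal N(0,I)$. In an eigenbasis of $Q$, with eigenvalues $\lambda_j$, one-dimensional Gaussian integrals give

$$\log\mathbb EL(G)^2=\sum_j\Big[-\tfrac12\log(1-\lambda_j^2)+\frac{m_j^2}{1-\lambda_j}\Big]\le\tfrac23\|Q\|_F^2+2\|m\|^2\le4\eta^2.$$

The difference to be bounded is $\mathbb E[(L(G)-1)g(G)]$. As $\mathbb EL(G)=1$, Cauchy–Schwarz finishes the proof. □

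### 6.3 Proof of Lemma 3

Let $A^*$ be the best arm and $\gamma$ the gap between the two largest entries of $r$. Let $\tilde r_t$ be the sample in round $t$, and let $n_{t,a}$ be one plus the number of earlier pulls of arm $a$.

Given the history, $r$ and $\tilde r_t$ are i.i.d. Gaussian. Their precision is

$$\Sigma^{-1}+\sigma^{-2}\mathrm{diag}(n_{t,a}-1)\succeq v^{-1}\mathrm{diag}(n_{t,a}),\qquad v=\max(\|\Sigma\|,\sigma^2).$$

Hence $M=\max_{t,a}\sqrt{n_{t,a}}\,|r_a-\tilde r_{t,a}|$ satisfies $\mathbb P(M>x)\le2KTe^{-x^2/4v}$. We can thus choose $b=C\sqrt{\log T}\ge1$ with $\mathbb E[M^2\,\mathbb I(M>b)]\le1/T$.

**Second moment.** The regret in round $t$ is at most

$$D_t=(r_{A^*}-r_{A_t})+(\tilde r_{t,A_t}-\tilde r_{t,A^*}).$$

Exchanging $r$ and $\tilde r_t$ exchanges $A^*$ and $A_t$ and preserves $D_t$. So for $p\in\{1,2\}$,

$$\mathbb ED_t^p\le2\,\mathbb E\big[D_t^p\,\mathbb I(n_{t,A_t}\le n_{t,A^*})\big].$$

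On this event $D_t\le2M/\sqrt{n_{t,A_t}}$. Also, $D_t$ is either zero or at least $\gamma$. Each pair $(A_t,n_{t,A_t})\in[K]\times[T]$ occurs at most once, so

$$\sum_t\mathbb ED_t^p\le2K\sum_{n=1}^T\mathbb E\Big[\Big(\frac{2M}{\sqrt n}\Big)^p\mathbb I\Big(\gamma\le\frac{2M}{\sqrt n}\Big)\Big]\le2K\sum_{n=1}^T\Big(\frac{2b}{\sqrt n}\Big)^p\mathbb P\Big(\gamma\le\frac{2b}{\sqrt n}\Big)+8K.\tag{8}$$

For $p=2$, bound the probabilities by one. This gives $\mathbb E\mathcal R^2\le T\sum_t\mathbb ED_t^2\le CKT\log^2T$.

**First moment.** By (8) with $p=1$, it suffices to prove $\mathbb P(\gamma\le x)\le Cx\sqrt{\log K}$, and we may assume $0<x\le1$.

The event $\{A^*=a,\ \gamma>x\}$ says that $a$ is the unique best arm of $r-xe_a$. Put $z=\Sigma^{-1}(r-\mu)\sim\mathcal N(0,\Sigma^{-1})$. Shifting the Gaussian density by $xe_a$ and summing over $a$ gives

$$\mathbb P(\gamma>x)=\mathbb E\exp\Big(-xz_{A^*}-\tfrac{x^2}2(\Sigma^{-1})_{A^*A^*}\Big)\ge1-x\,\mathbb E\max_az_a-\tfrac{x^2}2\|\Sigma^{-1}\|.$$

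Finally, $\mathbb E\max_az_a\le\sqrt{2\|\Sigma^{-1}\|\log K}$. □

This completes the proof of Theorem 1. The remaining subsections concern only the counterexamples.

### 6.4 Proof of Proposition 1

Choose $\sigma$ with $50/\sigma^2<\varepsilon/4$, and let $\Phi_i=\sqrt{1+\sigma^2}\,I_2$. We consider the first task, and subscripts now denote arms.

By (7), the sampled prior mean is $Y/2+\sqrt{(1+\sigma^2)/2}\,Z$. After alignment, arm 1 has posterior mean $\alpha Y_1+\beta Z_1$, where $0<\alpha<1$ and $\beta=\sigma^2/\sqrt{2(1+\sigma^2)}\ge\sigma/2$. The arms are updated separately, and their posterior variances are at most one.

Generate an infinite reward sequence for arm 2 in advance. Its successive posterior means converge almost surely. So for some $\kappa$, with positive probability not depending on $T$, we have $r_1\ge r_2+1$, $|Y_1|\le\kappa$, and all these means are at least $-\kappa$. The following two events are independent of this one and of each other.

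- The at most $2T$ standard normals that generate the TS samples all have absolute value at most $2\sqrt{\log T}$. This has probability at least $1-4/T$.
- $Z_1\le-10\sqrt{\log T}/\sigma$. This has probability $T^{-50/\sigma^2-o(1)}$.

On all three events, every sample of arm 2 is at least $-\kappa-2\sqrt{\log T}$. Until arm 1 is pulled again, its samples are at most $\kappa-3\sqrt{\log T}$. For large $T$ it is therefore never pulled again, and $BR\ge T^{1-50/\sigma^2-o(1)}$.

Lemma 3 gives $BR^{\mathcal O}\le CN\log^2T\le CT^{1-\varepsilon}\log^2T$, and the claim follows. □

### 6.5 Proof of Proposition 2

Let $\sigma=1$ and let $\Phi_i$ be the all-ones column. In each task $r\sim\mathcal N(0,I_K)$. Write $r^*=\max_ar_a$. The modified MTTS has expected reward zero during alignment, and hence at most $\mathbb Er^*$ in total.

For oracle-TS, let $k_{t,a}$ count the pulls of arm $a$ before round $t$. Let $m_{t,a}$ be its posterior mean and $p_{t,a}$ its posterior probability of being best. Put $q_t=\mathbb P(k_{t,A^*}\ge1)$. By Cauchy–Schwarz and Jensen's inequality,

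$$q_{t+1}-q_t=\mathbb E\sum_{a:\,k_{t,a}=0}p_{t,a}^2\ge\frac{(1-q_t)^2}K.$$

Hence $q_t\ge1/4$ whenever $t-1\ge K/2$.

Generate each arm's noise sequence in advance. The partial sums $W_k$ for arm $A^*$ form a standard Gaussian random walk, so

$$\mathbb E\sup_{k\ge1}|W_k|/k\le\Big(\sum_k\mathbb EW_k^4/k^4\Big)^{1/4}<2.$$

Also $\mathrm{Var}(r^*)\le1$, by the Gaussian Poincaré inequality $\mathrm{Var}f(r)\le\mathbb E\|\nabla f(r)\|^2$. Since $A_t$ and $A^*$ have the same law given the history, writing $k=k_{t,A^*}$ we obtain

$$\mathbb Er_{A_t}=\mathbb Em_{t,A_t}=\mathbb Em_{t,A^*}=\mathbb E\,\frac{kr^*+W_k}{k+1}\ge\frac{q_t}2\,\mathbb Er^*-3.$$

Summing over $t\le K+1$ gives $MTR/N\ge(K/16-1)\,\mathbb Er^*-3(K+1)$. The claim follows from $\mathbb Er^*\sim\sqrt{2\log K}$. □
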